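\documentclass[12pt]{article}

\usepackage{latexsym,amsmath,amssymb,amsfonts}

\def\QED{\hfill $\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large \bf A Short Convergence Proof}

\vspace{5pt}

{\Large \bf for a Decentralized Penalty Method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}
\hrule
\vspace{10pt}

\noindent
{\bf Abstract:} We give a short self-contained proof of Konnov's
convergence theorem for a two-level penalty method in convex multi-agent
optimization. One inequality for a splitting step shows that each stage is
finite and that its output is nearly optimal for the penalized problem.
Projecting these outputs onto a fixed ball then yields their boundedness and
the optimality of their limit points at the same time. The constraints may
be inconsistent. The argument needs no growth estimate for the goal function,
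and it also covers non-coercive problems with a bounded solution set.

\vspace{10pt}
\hrule
\vspace{10pt}

\noindent
{\em MS Classification:} 65K05, 90C25, 68W15, 93A14

\section{Introduction}\label{sc:1}

Suppose that $m$ agents joined by a communication network have to agree on a
decision $v\in\mathbb{R}^{n}$. Agent $i$ alone knows a convex cost $f_i$ and
a convex constraint set $X_i$, and the common problem is
\begin{equation}\label{eq:1.1}
 \min\Big\{\sum_{i=1}^{m} f_i(v)\ \Big|\ v\in\bigcap_{i=1}^{m}X_i\Big\}.
\end{equation}
Since nobody inspects all the data, the constraints may well be inconsistent.

Problems of this kind are often treated by subgradient, primal-dual, or
quadratic penalty schemes; see e.g. \cite{NO09,BPCPE11,LFL17}.
Developing his earlier work \cite{Kon19}, Konnov \cite{Kon20} proposed a
decentralized penalty method (DPM), in which each agent has its own penalty
parameter and each penalized problem is solved approximately by
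forward-backward splitting. The main result of that paper
\cite[Section 4, Theorem 2]{Kon20} states that the method is well defined and
converges to the solution set of a two-level problem, which reduces to
(\ref{eq:1.1}) in the consistent case.

The proof in \cite{Kon20} rests on five propositions and three lemmas. They
supply a mixed variational inequality, properties of the splitting map,
convergence of the inner iterations, a Lipschitz constant (by Kronecker
products and the Gershgorin theorem), and a linear minorant of the goal
function. This minorant is used to exclude unbounded trajectories, after which
feasibility and optimality of the limit points are checked in turn.
We know of no other proof of the theorem. Related methods for two-level convex
problems were studied in \cite{Cab05,Sol07,LTVP23}, but those results concern
one step per value of a single penalty parameter, whose values must have a
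divergent sum. They do not apply to (DPM).

In this paper we prove the whole theorem from one elementary inequality and
one passage to the limit. The main simplification is that boundedness is not
proved beforehand. We project the output of each stage onto a fixed ball whose
interior contains the solution set. By convexity, the projections are still
nearly optimal for the penalized problems, so their limit points are solutions.
Hence they eventually lie in the interior of the ball, where they coincide with
the outputs themselves.

The ingredients are not new. Lemma \ref{lm:1} is a form of the standard
proximal gradient inequality; see \cite[Lemma 2.3]{BT09}. Moving a minimizer
along a segment to a fixed ball is a familiar device in convex statistical
estimation; see \cite[Lemma 2]{HP93} and \cite[Ch. 6]{BG11}. The limit passage
for bounded sequences is the usual one for Tikhonov regularization; see e.g.
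\cite{Att96,Kon20}. Our contribution is to combine them so that the auxiliary
theory listed above is no longer needed. The only facts taken for granted are
continuity of finite convex functions and the Bolzano--Weierstrass and
Weierstrass theorems.

The paper is arranged as follows. Section \ref{sc:2} contains the inequality
for one splitting step. Section \ref{sc:3} states the two-level problem and
proves convergence of inexact penalized solutions. The theorem on (DPM) is
deduced in Section \ref{sc:4}. Section \ref{sc:5} gives two further
applications, and Section \ref{sc:6} concludes.

\section{An auxiliary property}\label{sc:2}

In this section we assume the following.
\begin{enumerate}
\item[{\bf (A)}] The set $X\subseteq\mathbb{R}^{N}$ is nonempty, convex, and
closed, the function $h:\mathbb{R}^{N}\to\mathbb{R}$ is convex, and $p$ is a
quadratic form with $0\le p(d)\le c\|d\|^{2}$ for all $d\in\mathbb{R}^{N}$.
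\end{enumerate}
Set $\varphi=h+p$. For $\alpha>0$, the forward-backward step from $x\in X$ is
the point
\begin{equation}\label{eq:2.1}
 y=\mathop{\rm argmin}_{w\in X}
 \left\{h(w)+\langle p'(x),w\rangle+(2\alpha)^{-1}\|w-x\|^{2}\right\}.
\end{equation}
It exists and is unique because the function in braces is continuous and
strongly convex.

\begin{lemma}\label{lm:1}
Let (A) hold, $\beta>0$, and $0<\alpha\le 1/(\beta+c)$. Then
\begin{equation}\label{eq:2.2}
 \varphi(y)+\beta\|y-x\|^{2}\le
 \varphi(z)+\alpha^{-1}\langle y-x,z-x\rangle\qquad\forall z\in X.
\end{equation}
\end{lemma}
{\bf Proof.} Set $d=y-x$. In (\ref{eq:2.1}), compare $y$ with $y+t(z-y)\in X$
for $t\in(0,1]$. Using convexity of $h$, dividing by $t$, and letting $t\to0$,
we get
$$
 h(y)-h(z)\le\langle p'(x)+\alpha^{-1}d,\,z-y\rangle .
$$
Expanding the quadratic form $p$ at $x$ gives
$$
 p(y)-p(z)=\langle p'(x),y-z\rangle+p(d)-p(z-x)
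 \le\langle p'(x),y-z\rangle+c\|d\|^{2}.
$$
Add these relations and substitute $z-y=(z-x)-d$:
$$
 \varphi(y)-\varphi(z)\le
 \alpha^{-1}\langle d,z-x\rangle-(\alpha^{-1}-c)\|d\|^{2}.
$$
Since $\alpha^{-1}-c\ge\beta$, this implies (\ref{eq:2.2}). \QED

\section{The problem re-formulation and an inexact penalty method}\label{sc:3}

We use the setting of \cite{Kon20}. Each agent keeps a copy
$x_i\in\mathbb{R}^{n}$ of the decision, and the agents form a cycle. For
$x=(x_1,\dots,x_m)\in\mathbb{R}^{N}$, $N=mn$, and a fixed $\tau>0$, define
$$
 X=\prod_{i=1}^{m}X_i,\qquad f(x)=\sum_{i=1}^{m}f_i(x_i),\qquad
 p(x)=\frac{1}{2\tau}\sum_{i=1}^{m}\|x_i-x_{i+1}\|^{2},
$$
where $x_{m+1}=x_1$. Let $p^{*}=\inf_X p$ and
$X^{*}(p)=\{x\in X\mid p(x)=p^{*}\}$. The two-level problem is
\begin{equation}\label{eq:3.1}
 \min\{f(x)\mid x\in X^{*}(p)\},
\end{equation}
with solution set $\tilde D$ and optimal value $f^{**}$. If the sets $X_i$
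have a common point, then $p^{*}=0$ and (\ref{eq:3.1}) is equivalent to
(\ref{eq:1.1}). The assumptions made in \cite{Kon20} are these.
\begin{enumerate}
\item[{\bf (B1)}] All the sets $X_i\subseteq\mathbb{R}^{n}$ are convex and
closed, and $X^{*}(p)\neq\varnothing$.
\item[{\bf (B2)}] All the functions $f_i:\mathbb{R}^{n}\to\mathbb{R}$ are
convex, and $f$ is coercive on $X$, i.e. $f(x)\to+\infty$ as
$\|x\|\to\infty$, $x\in X$.
\end{enumerate}
Instead of (B2) we need only a condition that is customary in two-level
optimization; cf. \cite{Sol07,LTVP23}.
\begin{enumerate}
\item[{\bf (B2$'$)}] Each $f_i:\mathbb{R}^{n}\to\mathbb{R}$ is convex and
bounded below on $X_i$, and the set $\tilde D$ is nonempty and bounded.
\end{enumerate}
Conditions (B1) and (B2) imply (B2$'$). Indeed, the continuous coercive
function $f$ has a nonempty bounded set of minimizers on each of the closed
sets $X^{*}(p)$ and $X$. In particular, $f$ is bounded below on $X$, and
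fixing all blocks but the $i$-th shows that $f_i$ is bounded below on $X_i$.

At stage $s=1,2,\dots$, agent $i$ chooses a weight $\varepsilon^{s}_{i}>0$.
The penalized function is
$$
 \varphi_s(x)=h_s(x)+p(x),\qquad
 h_s(x)=\sum_{i=1}^{m}\varepsilon^{s}_{i}f_i(x_i).
$$
The weights are required to satisfy
\begin{equation}\label{eq:3.2}
 \lim_{s\to\infty}\varepsilon^{s}_{i}=0,\qquad
 \lim_{s\to\infty}\varepsilon^{s}_{i}/\varepsilon^{s}_{j}=1
 \qquad\forall i,j.
\end{equation}
Thus $a_s=\min_i\varepsilon^{s}_{i}$ and $b_s=\max_i\varepsilon^{s}_{i}$
satisfy $a_s\to0$ and $b_s/a_s\to1$.

Adding constants to the functions $f_i$ changes neither $\tilde D$, nor
differences of values of $\varphi_s$, nor the steps (\ref{eq:2.1}) with
$h=h_s$. In the proofs we may therefore suppose that $f_i\ge0$ on $X_i$, so that
\begin{equation}\label{eq:3.3}
 0\le a_sf(x)\le h_s(x)\le b_sf(x)\qquad\forall x\in X.
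\end{equation}

\begin{theorem}\label{thm:1}
Let (B1), (B2\,$'$), and (\ref{eq:3.2}) hold. Suppose that points $u^{s}\in X$
satisfy
\begin{equation}\label{eq:3.4}
 \varphi_s(u^{s})-\varphi_s(z)\le\delta_s(1+\|u^{s}-z\|)\qquad\forall z\in X,
\end{equation}
where $\delta_s\ge0$ and $\delta_s/a_s\to0$. Then $\{u^{s}\}$ is bounded and
all its limit points belong to $\tilde D$.
\end{theorem}
{\bf Proof.} Fix $z\in\tilde D$ and $R>0$ such that $\tilde D$ lies in the
interior of the ball $B=\{x\mid\|x-z\|\le R\}$. The projection of $u^{s}$ onto
$B$ is
$$
 v^{s}=z+t_s(u^{s}-z),\qquad t_s=R/\max\{R,\|u^{s}-z\|\}\in(0,1],
$$
and it belongs to the convex set $X$. Convexity of $\varphi_s$ and
(\ref{eq:3.4}) give
$$
 \varphi_s(v^{s})-\varphi_s(z)\le
 t_s\left[\varphi_s(u^{s})-\varphi_s(z)\right]\le\delta_s(1+R).
$$
By (\ref{eq:3.3}), $\varphi_s(v^{s})\ge a_sf(v^{s})+p(v^{s})$ and
$\varphi_s(z)\le b_sf^{**}+p^{*}$. Hence
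$$
 f(v^{s})+\frac{p(v^{s})-p^{*}}{a_s}\le
 \frac{b_s}{a_s}f^{**}+\frac{\delta_s}{a_s}(1+R)\longrightarrow f^{**}.
$$
Both terms on the left are nonnegative and $a_s\to0$, so $p(v^{s})\to p^{*}$
and $\limsup f(v^{s})\le f^{**}$. By continuity, every limit point of
$\{v^{s}\}$ belongs to $\tilde D$. The boundary of $B$ is compact and does not
meet $\tilde D$, so it contains $v^{s}$ for only finitely many $s$. For all
other $s$ we have $u^{s}=v^{s}$, and both assertions follow. \QED

Taking $\delta_s=0$ gives convergence of the exact minimizers of $\varphi_s$
on $X$, which is part (ii) of \cite[Section 3, Theorem 1]{Kon20}.

\section{Two-level penalty method}\label{sc:4}

We now state the method of \cite{Kon20}.

\medskip
\noindent {\bf Method (DPM).} The data are a point $u^{0}\in X$, weights
$\varepsilon^{s}_{i}>0$, tolerances $\theta_s>0$, and numbers
$$
 \beta\in(0,1),\qquad \tau\ge1,\qquad 0<\alpha\le 1/(\beta+2/\tau).
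$$
Stage $s=1,2,\dots$ starts at $x^{0}=u^{s-1}$ and computes
\begin{equation}\label{eq:4.1}
 x^{k+1}=\mathop{\rm argmin}_{w\in X}
 \left\{h_s(w)+\langle p'(x^{k}),w\rangle
 +(2\alpha)^{-1}\|w-x^{k}\|^{2}\right\}
\end{equation}
for $k=0,1,\dots$ until
\begin{equation}\label{eq:4.2}
 \|x^{k+1}-x^{k}\|\le\theta_s .
\end{equation}
Its output is $u^{s}=x^{k+1}$.
\medskip

Problem (\ref{eq:4.1}) splits into $m$ independent problems, and agent $i$
needs only the copies held by its two neighbours. Under (B2), the next
statement is the main theorem of \cite{Kon20}, except that we do not require
the weights to decrease monotonically.

\begin{theorem}\label{thm:2}
Let (B1) and either (B2) or (B2\,$'$) hold. Suppose that the weights satisfy
(\ref{eq:3.2}) and that
\begin{equation}\label{eq:4.3}
 \lim_{s\to\infty}\theta_s/\varepsilon^{s}_{j}=0,\qquad j=1,\dots,m.
\end{equation}
Then:

(i) Every stage of (DPM) ends after finitely many iterations;

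(ii) The sequence $\{u^{s}\}$ is bounded, hence has limit points, and each of
them solves problem (\ref{eq:3.1}).
\end{theorem}
{\bf Proof.} As shown in Section \ref{sc:3}, (B2$'$) holds in either case, and
we may assume (\ref{eq:3.3}). Since
$$
 0\le p(d)\le\tau^{-1}\sum_{i=1}^{m}\left(\|d_i\|^{2}+\|d_{i+1}\|^{2}\right)
 =(2/\tau)\|d\|^{2},
$$
Lemma \ref{lm:1} applies to each step (\ref{eq:4.1}) with $h=h_s$ and
$c=2/\tau$.

(i) Setting $z=x=x^{k}$ in (\ref{eq:2.2}), we see that each step violating
(\ref{eq:4.2}) decreases $\varphi_s$ by more than $\beta\theta_s^{2}$. As
$\varphi_s\ge0$ on $X$, this cannot go on forever.

(ii) For the last step of stage $s$, inequalities (\ref{eq:2.2}) and
(\ref{eq:4.2}) give
$$
 \varphi_s(u^{s})-\varphi_s(z)\le\alpha^{-1}\theta_s\|z-x^{k}\|
 \le\alpha^{-1}\theta_s(\theta_s+\|u^{s}-z\|)\qquad\forall z\in X.
$$
Thus (\ref{eq:3.4}) holds with $\delta_s=\alpha^{-1}\theta_s(1+\theta_s)$.
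By (\ref{eq:4.3}) we have $\theta_s/a_s\to0$, hence $\theta_s\to0$ and
$\delta_s/a_s\to0$. It remains to apply Theorem \ref{thm:1}. \QED

\section{Application to other problems and networks}\label{sc:5}

Condition (B2$'$) is strictly weaker than (B2). Consider the distributed least
squares problem with $n\ge2$, $X_i=\mathbb{R}^{n}$, and
$$
 f_i(v)=(\langle q_i,v\rangle-r_i)^{2},\qquad i=1,\dots,m,
$$
where the vectors $q_i$ span $\mathbb{R}^{n}$. Each $f_i$ is constant along
some line, so $f$ is not coercive and its set of minimizers on $X$ is
unbounded. Neither (B2) nor the linear minorant used in \cite{Kon20} is then
available. However, $f_i\ge0$ and $\tilde D$ is the single point
$(v^{*},\dots,v^{*})$, where $v^{*}$ is the least squares solution. By Theorem
\ref{thm:2}, $u^{s}_{i}\to v^{*}$ for every agent.

Next, the cycle entered the proof only through the constant $c$. For a
connected graph with edge set $E$ and maximal degree $\Delta$, the form
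$$
 p(x)=\frac{1}{2\tau}\sum_{\{i,j\}\in E}\|x_i-x_j\|^{2}
$$
satisfies $0\le p(d)\le(\Delta/\tau)\|d\|^{2}$. With this $p$ in
(\ref{eq:3.1}) and (\ref{eq:4.1}), Theorem \ref{thm:2} and its proof remain
valid for any $\beta>0$, $\tau>0$, and $0<\alpha\le1/(\beta+\Delta/\tau)$.

\section{Conclusions}\label{sc:6}

We proved the convergence theorem for (DPM) over its full range of parameters,
including the case of inconsistent constraints. Both parts come from
inequality (\ref{eq:2.2}), and the projection onto a ball makes a separate
boundedness proof unnecessary. The convergence of the stage outputs depends on
the inner method only through (\ref{eq:3.4}), so Theorem \ref{thm:1} can be
used with any other inner method that provides this estimate.

\end{document}
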